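# On the smoothed complexity of Nash equilibrium seeking in hypomonotone regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Nash equilibrium seeking when the pseudo-gradient is Lipschitz and $\mu$-hypomonotone and has no further structure. In the worst case such games are as hard as general ones, for every $\mu>0$. We add to the costs a Gaussian linear term with standard deviation $\sigma$ and propose "Pivoted Anchor", a method that runs gradient play around an anchor and moves the anchor by simplicial pivoting. It solves the perturbed game to accuracy $\varepsilon$ with expected work $e^{2\mu w/\sigma}$, up to factors polynomial in the problem parameters and in $\log(1/\varepsilon)$. Here $w$ is the Gaussian width of the action set. For $N$ players with actions in $[-1,1]$ and $\mu\le\sigma$, we prove a matching lower bound for all randomized algorithms, so the smoothed query complexity is $e^{\Theta(N\mu/\sigma)}$ up to polynomial factors. A matrix version of the upper bound gives exact equilibria of fixed-rank bimatrix games in smoothed polynomial time.

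## I. Introduction

Most convergence results in Nash equilibrium (NE) seeking rely on monotonicity of the pseudo-gradient [2]. A natural measure of how far a game is from this class is its hypomonotonicity constant $\mu$, the smallest multiple of the identity that must be added to restore monotonicity. Every game with a Lipschitz pseudo-gradient has a finite $\mu$. One would like to know how the cost of finding a NE grows with it.

Gadjov and Pavel [1] introduced the Heavy Anchor dynamics and proved exact convergence in $\mu$-hypomonotone games that are also $R$-inverse Lipschitz, with $\mu R<1$. This second hypothesis forces the NE to be unique. Other results beyond monotonicity use Minty-type conditions instead [3], [4]. In the worst case some additional hypothesis is unavoidable. Scaling the costs makes $\mu$ arbitrarily small without changing the equilibria, so the exponential lower bounds for fixed points [5], [6] apply at high accuracy for every $\mu>0$.

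Smoothed analysis [7] asks whether such hardness survives a random perturbation of the instance. The known answers lie at two extremes. For zero-sum matrix games, gradient methods have polynomial smoothed complexity [10]. For general bimatrix games, smoothing does not remove PPAD-hardness [8], [9]. The work closest to ours is that of Attias, Dagan, Daskalakis, Yao and Zampetakis [11]. They add a random affine map to a smooth variational inequality and bound the length of a homotopy path. This improves on exhaustive search, but their bounds are exponential in the dimension. These results leave open how the complexity passes from polynomial to exponential as monotonicity is lost.

*Contributions.* We describe this transition under Gaussian perturbations of the linear terms of the costs. Hypomonotonicity is measured by a matrix $M\succeq0$, the usual case being $M=\mu I$. The governing quantity $\mathcal W$ is the Wills functional of the set $2M\Omega/\sigma$, where $\Omega$ is the action set. If $\Omega$ has diameter at most $D$, then

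$$\mathcal W\le\min\left\{e^{2w(M\Omega)/\sigma},\ \det(I+DM/\sigma)\right\}.\tag{1}$$

1. The expected number of equilibria is at most $\mathcal W$ (Theorem 1).
2. A deterministic algorithm finds a NE of the perturbed game to accuracy $\varepsilon$ with expected work $\mathcal W$ times a polynomial, in which $\varepsilon$ enters only through $\log(1/\varepsilon)$ (Theorem 2). It needs no inverse Lipschitz or Minty condition, and no differentiability of the pseudo-gradient.
3. For $\Omega=[-1,1]^N$ and $\mu\le\sigma$, every randomized algorithm needs $\mathcal W^{c}$ evaluations once $\mathcal W$ exceeds a constant, with $c>0$ absolute (Theorem 3).
4. In quadratic games on polytopes, an exact NE is found with the same dependence on $\mathcal W$ (Theorem 4). In particular, fixed-rank bimatrix games have polynomial smoothed complexity, although they are PPAD-hard from rank three on [12].

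To our knowledge, these are the first matching smoothed bounds in terms of the distance from monotonicity.

The pivoting scheme is classical. It descends from Scarf [13] and uses mesh refinement as in Eaves and Saigal [14]. Average-case estimates for piecewise-linear paths were studied by Renegar [16]. What is new in the upper bound is a volume estimate. The anchor of [1] turns the game into an equation for a nonexpansive map, and interpolating such a map on the Kuhn triangulation cannot increase volume. We can therefore count pivots without controlling any condition number along the path.

Section II collects preliminaries, and Section III presents the model and the algorithm. Sections IV and V prove the upper bounds, and Section VI proves the lower bound. Section VII treats quadratic games, and Section VIII concludes.

*Notations.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B$ for the unit ball and $e_i$ for the coordinate vectors. For a closed convex set $\Omega$, $\Pi_\Omega$ is the projection and $\mathrm N_\Omega$ is the normal cone. Constants hidden in $O(\cdot)$ are absolute.

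## II. Background

### A. Monotone Operators

Let $\Omega\subset\mathbb R^n$ be compact and convex, and let $M=M^T\succeq0$. A map $F:\Omega\to\mathbb R^n$ is *$M$-hypomonotone* if

$$\langle F(x)-F(y),x-y\rangle\ge-\langle M(x-y),x-y\rangle\qquad\forall x,y\in\Omega.$$

An $L$-Lipschitz map is always $LI$-hypomonotone.

If $G$ is $\tau$-strongly monotone and $\Lambda\tau$-Lipschitz, then $0\in G(x)+\mathrm N_\Omega(x)$ has exactly one solution. Each step of

$$x\leftarrow\Pi_\Omega\big(x-G(x)/(\Lambda^2\tau)\big)\tag{2}$$

multiplies the distance to it by at most $\sqrt{1-\Lambda^{-2}}$ [2, Ch. 12].

### B. The Wills Functional

For a compact convex $K\subset\mathbb R^n$ and $\xi\sim\mathcal N(0,I)$, define the *Gaussian width* and the *Wills functional* by

$$w(K)=\mathbb E\max_{y\in K}\langle\xi,y\rangle,\qquad W(K)=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-\operatorname{dist}(z,K)^2/2}\,dz .$$

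The functional $W$ is monotone under inclusion and invariant under rigid motions. For a box with side lengths $a_i$, the integral factors and equals $\prod_i(1+a_i/\sqrt{2\pi})$. McMullen's inequality [18], [19] reads $W(K)\le e^{w(K)}$ in this normalization.

**Lemma 1.** For $\rho\ge0$, $W(K+\rho\mathbb B)\le e^{\rho\sqrt n}\,W(K)$.

*Proof.* Assume $\rho>0$ and put $\theta=\rho/\sqrt n$. Let $d$ and $d'$ be the distances from $z$ to $K$ and to $K+\rho\mathbb B$. Since $d\le d'+\rho$, Young's inequality gives $d'^2\ge d^2/(1+\theta)-\rho^2/\theta$. Rescaling the integral yields

$$W(K+\rho\mathbb B)\le e^{\rho^2/(2\theta)}(1+\theta)^{n/2}\,W\big(K/\sqrt{1+\theta}\big).$$

The prefactor is at most $e^{\rho\sqrt n}$. By convexity, a translate of $K/\sqrt{1+\theta}$ lies in $K$. ∎

### C. The Kuhn Triangulation

The facts below can be found in [15]. The Kuhn triangulation $\mathcal K_h$ of $\mathbb R^d$ consists of the simplices with vertices

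$$v_0\in h\mathbb Z^d,\qquad v_i=v_{i-1}+he_{\pi(i)},\quad i=1,\dots,d,$$

where $\pi$ is a permutation. Each grid cube contains $d!$ simplices, and a simplex containing a given point is found by rounding and sorting. On a coordinate hyperplane of the grid, $\mathcal K_h$ induces the Kuhn triangulation of $\mathbb R^{d-1}$. The triangulation $\mathcal K_{h/2}$ refines $\mathcal K_h$, and each of its vertices is a vertex or an edge midpoint of $\mathcal K_h$.

## III. Problem Setup

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ and has nominal cost $J_i(x_i,x_{-i})$. Let $\Omega=\prod_i\Omega_i\subset\mathbb R^n$, and let $F=\operatorname{col}(\nabla_{x_i}J_i)_i$ be the pseudo-gradient.

**Assumption 1.** The set $\Omega$ is compact and convex, contains $0$, and has diameter at most $D$. Each $J_i$ is continuous, and is convex and differentiable in $x_i$. The map $F$ is $L$-Lipschitz and $M$-hypomonotone on $\Omega$.

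**Assumption 2.** The costs actually faced are $J_i(x)-\langle b_i,x_i\rangle$, where $b\sim\mathcal N(\bar b,\sigma^2I_n)$ with $\sigma>0$ and arbitrary mean $\bar b$. The nominal game is fixed before $b$ is drawn.

Put $T=F+\mathrm N_\Omega$. The perturbed game has a NE, and $x$ is one if and only if $b\in T(x)$ [2].

**Definition 1.** A profile $x\in\Omega$ is an *$\varepsilon$-NE* if no player can lower its cost by more than $\varepsilon$ through a unilateral deviation. The *residual* of $x$ is $\operatorname{dist}(b,T(x))$.

By convexity, a profile with residual at most $\varepsilon$ is an $\varepsilon D$-NE.

An algorithm knows $\Omega,D,L,M,\sigma$ and can evaluate the perturbed pseudo-gradient $F-b$. A *step* is one such evaluation, one projection onto $\Omega$, and polynomially many operations in exact real arithmetic. We absorb $F(0)$ into $\bar b$ and assume $F(0)=0$. One evaluation at the origin then reveals $b$, after which $F$ itself can be evaluated.

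### A. The Anchored Game

For $\tau>0$, set

$$S=(2M+\tau I)^{1/2},\qquad Y=S\Omega,\qquad c=S^{-1}b,\qquad\Lambda=1+\frac{L+2\|M\|}{\tau}.$$

For $z\in\mathbb R^n$, the map $G_z(x)=F(x)+S^2x-Sz$ is $\tau$-strongly monotone and $\Lambda\tau$-Lipschitz. Define $x(z)$ and $\Psi(z)$ by

$$Sz\in T(x(z))+S^2x(z),\qquad\Psi(z)=z-Sx(z).\tag{3}$$

Thus $x(z)$ is the NE of the perturbed game after every player adds the cost $\frac12\|S(x-r)\|^2$, with *anchor* $r=S^{-1}(z-c)$. Neither $x(\cdot)$ nor $\Psi$ depends on $b$.

The next lemma is a form of Minty's parametrization [17].

**Lemma 2.** The map $\Psi$ is $1$-Lipschitz and satisfies $z-\Psi(z)\in Y$. The map $z\mapsto x(z)$ is a bijection from $\Psi^{-1}(c)$ onto the set of NE.

*Proof.* By (3), $z-\Psi(z)\in Y$ and $S\Psi(z)\in T(x(z))$. Write $\Delta$ for increments between two arguments. Hypomonotonicity of $F$ and monotonicity of $\mathrm N_\Omega$ give

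$$\langle\Delta\Psi,S\Delta x\rangle\ge-\langle M\Delta x,\Delta x\rangle\ge-\tfrac12\|S\Delta x\|^2 .$$

Hence $\|\Delta z\|^2=\|\Delta\Psi+S\Delta x\|^2\ge\|\Delta\Psi\|^2$.

If $\Psi(z)=c$, then $b\in T(x(z))$ and $z=c+Sx(z)$. Conversely, if $b\in T(x)$, then $z=c+Sx$ satisfies $x(z)=x$ and $\Psi(z)=c$. ∎

### B. Proposed Algorithm

Pivoted Anchor solves $\Psi(z)=c$ by deforming the identity into successively finer interpolants of $\Psi$. Given $0<\varepsilon\le\sigma$, take

$$\tau=\frac{\sigma}{D\sqrt n},\qquad h_0=\frac{\sigma}{n\|S\|},\qquad q=\lceil\Lambda\rceil,\qquad\ell=q+\Big\lceil\log_2\frac{8\sigma}{\varepsilon}\Big\rceil.\tag{4}$$

The matrix $S$ is computed once, in advance. Let $h_j=h_0$ for $j\le q$, and $h_j=2^{q-j}h_0$ for $q<j\le\ell$.

*Interpolants.* For a mesh $h$ and a vertex $v\in h\mathbb Z^n$, run (2) with $G=G_v$ from $x=0$. Use the least number of iterations for which the contraction estimate guarantees that the result $\hat x_h(v)\in\Omega$ satisfies

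$$\|S\|\,\|\hat x_h(v)-x(v)\|\le h/(2n).\tag{5}$$

Let $\Psi_h$ be affine on each simplex of $\mathcal K_h$, with $\Psi_h(v)=v-S\hat x_h(v)$. Define

$$f_j=\Big(1-\frac jq\Big)\mathrm{Id}+\frac jq\Psi_{h_0}\quad(0\le j\le q),\qquad f_j=\Psi_{h_j}\quad(q<j\le\ell).$$

*Homotopy.* Give the layer $\mathbb R^n\times[j-1,j]$ the Kuhn triangulation, scaled to have mesh $h_j$ in $z$ and mesh $1$ in the last coordinate $t$. Let $H$ be affine on each simplex, with

$$H(v,j-1)=f_{j-1}(v),\qquad H(v,j)=f_j(v)\qquad(v\in h_j\mathbb Z^n).$$

Both $f_{j-1}$ and $f_j$ are affine on the simplices of $\mathcal K_{h_j}$. Hence adjacent layers agree, $H$ is continuous, and $H(\cdot,j)=f_j$.

*Pivoting.* Start at $(c,0)$ and follow the polygonal path $H(z,t)=c$ from simplex to simplex, until it reaches a point $(z^\star,\ell)$. The path may return to earlier layers. Values of $H$ are computed only at the vertices of the current simplex.

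*Output.* Let $\gamma=1/(\Lambda\tau)$. Use (2) to find $\tilde x\in\Omega$ within $\gamma\varepsilon/12$ of $x(z^\star)$, and return

$$x^+=\Pi_\Omega\big(\tilde x-\gamma(F(\tilde x)-b)\big).$$

The map $H$ does not depend on $b$. The perturbation only selects the level set that is followed.

### C. Connections to Other Dynamics/Algorithms

For the perturbed game without constraints, Heavy Anchor [1] reads

$$\dot x=-F(x)+b-\beta(x-r),\qquad\dot r=\alpha(x-r).$$

If $M=\mu I$ and $\beta=2\mu+\tau$, iteration (2) is a projected discretization of the first equation with $r$ frozen. The two methods differ in how the anchor moves. The filter for $r$ is stable in [1] because the inverse Lipschitz property controls the response of $x$ to $r$. Without that property, Lemma 2 shows that the mismatch $\Psi(z)-c=S(r-x(z))$ is still nonexpansive in $z$. This does not make the filter converge, but it does bound volumes, which is all that pivoting needs. The price is coordination: the pivot step uses the joint profile, so Pivoted Anchor is not an uncoupled dynamics.

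## IV. The Number of Equilibria

From now on,

$$\mathcal W=W(2M\Omega/\sigma).$$

The first bound in (1) is McMullen's inequality. For the second, note that in an eigenbasis of $M$ the set $2M\Omega/\sigma$ lies in a box with sides $2\lambda_i(M)D/\sigma$, and that $2<\sqrt{2\pi}$.

Let $p$ be the density of $c$, and put

$$p_\rho(z)=\max\{p(u):u\in z-Y+\rho\mathbb B\}.$$

**Lemma 3.** For any $\tau>0$ and $\rho\ge0$,

$$\int_{\mathbb R^n}p_\rho(z)\,dz\le\mathcal W\exp\Big(\frac{\sqrt n\,(\tau D+\|S\|\rho)}{\sigma}\Big).$$

*Proof.* Let $K=\big(2M\Omega+(\tau D+\|S\|\rho)\mathbb B\big)/\sigma$. If $u\in z-Y+\rho\mathbb B$, then $Su\in Sz-\sigma K$. Therefore

$$p_\rho(z)\le\frac{\det S}{(2\pi\sigma^2)^{n/2}}\exp\Big(-\tfrac12\operatorname{dist}\Big(\frac{Sz-\bar b}{\sigma},K\Big)^2\Big).$$

The right side integrates to $W(K)$, and Lemma 1 applies. ∎

**Theorem 1.** Under Assumptions 1 and 2, the expected number of NE is at most $\mathcal W$. In particular, the NE is unique with probability at least $2-\mathcal W$.

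*Proof.* By Lemma 2, $|\det\nabla\Psi|\le1$ almost everywhere and $p(\Psi(z))\le p_0(z)$. The area formula for Lipschitz maps [20] gives

$$\mathbb E\,\#\Psi^{-1}(c)=\int p(\Psi(z))\,|\det\nabla\Psi(z)|\,dz\le\int p_0(z)\,dz\le\mathcal W e^{\sqrt n\,\tau D/\sigma}.$$

The left side is the expected number of NE for every $\tau>0$, so we may let $\tau\to0$. The second claim follows because at least one NE always exists. ∎

**Remark 1.** Theorems 1 and 2 hold for any Lipschitz hypomonotone variational inequality on a compact convex set. In that generality the factor $2$ in $\mathcal W$ is optimal for Theorem 1. For $F(x)=-\mu x$ on $[-1,1]^n$ with $\bar b=0$, the expected number of solutions is $(1+2\mathbb P(|b_1|<\mu))^n$. Its logarithm is asymptotic to $\log\mathcal W$ as $\mu/\sigma\to0$.

## V. Convergence under Random Perturbations

We now obtain a similar count for the simplices on the path. Throughout this section the parameters are those of (4).

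**Lemma 4.** For all $z\in\mathbb R^n$, $a\in\mathbb R$ and $0\le j\le\ell$:

(i) $z-f_j(z)\in Y$;

(ii) $\|f_j(z+ae_i)-f_j(z)\|\le(1+1/n)|a|$ for each $i$;

(iii) $\|f_j(z)-\Psi(z)\|\le2\sqrt n\,h_j$ if $j\ge q$;

(iv) $\|f_j(z)-f_{j-1}(z)\|\le6\sqrt n\,h_j$ if $j\ge1$.

*Proof.* (i) The vector $z-\Psi_h(z)$ is a convex combination of points $S\hat x_h(v)\in Y$, and $0\in Y$.

(ii) Every simplex of $\mathcal K_h$ has an edge $[v,v+he_i]$, so on that simplex

$$\partial_i\Psi_h=\big(\Psi_h(v+he_i)-\Psi_h(v)\big)/h.$$

By Lemma 2 and (5), this vector has norm at most $1+1/n$. Any segment parallel to $e_i$ splits into finitely many pieces, each lying in one simplex. This proves (ii) for $\Psi_h$, and hence for its convex combinations with the identity.

(iii) The vertices $v$ of a simplex containing $z$ satisfy $\|v-z\|\le\sqrt n\,h$. Hence $\|\Psi_h(v)-\Psi(z)\|\le\sqrt n\,h+h/(2n)$. Now take the convex combination that gives $\Psi_h(z)$.

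(iv) For $j>q$, use (iii) and $h_{j-1}=2h_j$. For $j\le q$, the difference is at most $\|S\|D/q$ by (i). Since $\|S\|^2\le\Lambda\tau\le q\tau$, this is at most $\tau D/\|S\|=\sqrt n\,h_0$. ∎

**Lemma 5.** Almost surely, the path from $(c,0)$ is well defined, enters no simplex twice, and reaches $t=\ell$.

*Proof.* The images under $H$ of the faces of dimension at most $n-1$, in all layers, form a fixed null set. Assume that $c$ lies outside it.

Let $\Sigma$ be an $(n+1)$-simplex with $c\in H(\Sigma)$. In barycentric coordinates, $\Sigma\cap H^{-1}(c)$ is described by $n+1$ linear equations in $n+2$ nonnegative unknowns. At an extreme point, the columns of the positive unknowns are linearly independent. By the choice of $c$, there are exactly $n+1$ of them. So $\Sigma\cap H^{-1}(c)$ is a segment joining the relative interiors of two distinct facets.

An endpoint with $0<t<\ell$ belongs to exactly two such segments. This remains true between two layers, because the endpoint is then interior to a facet of each of the two triangulations. An endpoint with $t\in\{0,\ell\}$ belongs to exactly one segment.

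By Lemma 4(i) and convexity, $H(z,t)=c$ implies $z\in c+Y$, so there are finitely many segments. They therefore form disjoint cycles and paths, and the paths end at $t\in\{0,\ell\}$. Since $f_0=\mathrm{Id}$, the only solution with $t=0$ is $(c,0)$. The path starting there must end at $t=\ell$. ∎

The next lemma is the central estimate. Its bound does not depend on the mesh of the layer.

**Lemma 6.** In each layer, the expected number of $(n+1)$-simplices $\Sigma$ with $c\in H(\Sigma)$ is at most

$$12e^3(n+1)(n+2)\sqrt n\;\mathcal W.$$

*Proof.* Let $h$ be the mesh of the layer. List the vertices $v_0,\dots,v_{n+1}$ of $\Sigma$ in the order of Section II-C, and put $d_i=H(v_i)-H(v_{i-1})$. Among these $n+1$ increments, $n$ come from moves along a coordinate of $z$. They have norm at most $(1+1/n)h$ by Lemma 4(ii). The remaining one comes from the move in $t$ and has norm at most $6\sqrt n\,h$ by Lemma 4(iv). By Hadamard's inequality, any $n$ of the $d_i$ have a determinant of absolute value at most $6e\sqrt n\,h^n$.

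The image of a facet has volume $1/n!$ times the absolute determinant of its consecutive increments. Deleting $v_0$ or $v_{n+1}$ removes one increment. Deleting another vertex $v_i$ replaces $d_i,d_{i+1}$ by their sum, so the determinant is a sum of two of those just bounded. By Carathéodory's theorem, the images of the $n+2$ facets cover $H(\Sigma)$. Hence

$$\operatorname{vol}H(\Sigma)\le\frac{12e(n+2)\sqrt n}{n!}\,h^n .$$

Suppose $\Sigma$ lies above the grid cube $Q\subset\mathbb R^n$, and let $\rho=\sqrt n\,h_0$. By Lemma 4(i), $H(\Sigma)\subset Q-Y\subset z-Y+\rho\mathbb B$ for every $z\in Q$. Thus $p\le p_\rho(z)$ on $H(\Sigma)$ for every $z\in Q$. Since $H$ does not depend on $c$, averaging over $Q$ gives

$$\mathbb P\big(c\in H(\Sigma)\big)\le\frac{12e(n+2)\sqrt n}{n!}\int_Qp_\rho(z)\,dz .$$

Sum over the $(n+1)!$ simplices above $Q$, and then over all $Q$. By (4), $\tau D=\|S\|\rho=\sigma/\sqrt n$, so Lemma 3 gives $\int p_\rho\le e^2\mathcal W$. ∎

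**Theorem 2.** Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le\sigma$. Almost surely, Pivoted Anchor stops and returns a profile with residual at most $\varepsilon$. Its expected number of steps is

$$O\Big(\mathcal W\;n^{7/2}\Lambda^3\log^2\frac{2n\Lambda\sigma}{\varepsilon}\Big),\qquad\Lambda=1+\frac{(L+2\|M\|)D\sqrt n}{\sigma}.$$

For $M=\mu I$, we have $\mathcal W\le e^{2\mu w(\Omega)/\sigma}$.

*Proof.* By Lemma 5, the algorithm reaches $z^\star$ with $f_\ell(z^\star)=c$. Put $x^\star=x(z^\star)$ and $u=S\Psi(z^\star)\in T(x^\star)$. Lemma 4(iii) and (4) give

$$\|u-b\|\le2\sqrt n\,\|S\|h_\ell\le\varepsilon/4 .$$

Since $x^\star=\Pi_\Omega(x^\star-\gamma(F(x^\star)-u))$ and $\gamma L\le1$, nonexpansiveness of the projection yields

$$\|x^+-\tilde x\|\le3\|\tilde x-x^\star\|+\gamma\|u-b\|\le\gamma\varepsilon/2 .$$

The definition of $x^+$ implies

$$b+(\tilde x-x^+)/\gamma+F(x^+)-F(\tilde x)\in T(x^+).$$

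So the residual of $x^+$ is at most $2\|x^+-\tilde x\|/\gamma\le\varepsilon$.

To count steps, let $\lambda=\log(2n\Lambda\sigma/\varepsilon)$. There are $\ell=O(\Lambda+\lambda)$ layers. By Lemmas 5 and 6, the expected number of simplices visited is $O(\ell\,n^{5/2}\mathcal W)$. The value of $H$ at a vertex requires at most two points $\hat x_h(v)$, so each simplex requires $O(n)$ runs of (2). Each run, including the final one, starts within $D$ of its solution and takes $O(\Lambda^2\lambda)$ iterations. Multiplying these bounds proves the claim. ∎

## VI. A Matching Lower Bound

For $\Omega=[-1,1]^N$ and $M=\mu I$,

$$\mathcal W=\Big(1+\frac{4\mu}{\sigma\sqrt{2\pi}}\Big)^N\le e^{1.6N\mu/\sigma}.\tag{6}$$

We show that this exponent has the right order, even when the noise is much larger than the interactions. The source of hardness is the Euclidean version of the Hirsch–Papadimitriou–Vavasis bound, due to Rubinstein.

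**Proposition 1** ([6]; see also [21, Thm. 5.2]). There are constants $\Gamma\ge1$ and $\eta,c_0>0$ such that the following holds for all large $m$. Suppose that, for every $\Gamma$-Lipschitz $g:[0,1]^m\to[0,1]^m$, a randomized algorithm finds with probability at least $2/3$ a point $y$ with $\|g(y)-y\|\le\eta\sqrt m$. Then it uses at least $2^{c_0m}$ evaluations of $g$ in the worst case.

**Theorem 3.** There are absolute constants $c_1,C_1>0$ with the following property. Let $\Omega=[-1,1]^N$, $0<\mu\le\sigma$, $N\mu/\sigma\ge C_1$ and $b\sim\mathcal N(0,\sigma^2I)$. Suppose that, for every game satisfying Assumption 1 with $L=\mu$ and $M=\mu I$, a randomized algorithm finds a $(c_1\mu^2/\sigma)$-NE of the perturbed game with probability at least $3/4$, over $b$ and its own randomness. Then it uses at least $e^{c_1N\mu/\sigma}$ evaluations in the worst case.

By Markov's inequality, an algorithm that succeeds almost surely must then have expected cost at least $e^{c_1N\mu/\sigma}/4$ on some nominal game.

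The difficulty is that most players have a dominant action. Only a fraction of order $\mu/\sigma$ respond to the others, and the game must be built before these players are known. We therefore encode each coordinate of $g$ in a statistic of a large group, chosen to ignore players at $\pm1$.

*Proof.* Divide the costs by $\sigma$, so that $\sigma=1$ and $\mu\le1$. Fix an absolute constant $\delta\in(0,1/50]$ such that $1/(2\delta)$ is an integer and $44^2\delta^2+12\delta\le\eta^2$. Set

$$\kappa=\max\{8\delta^{-4},9\Gamma^2\},\quad k=\Big\lceil\frac{21\Gamma\kappa}{\delta\mu}\Big\rceil,\quad\nu=\frac{\sqrt{2\pi}\,\kappa}{k},\quad m=\Big\lfloor\frac Nk\Big\rfloor.$$

Then $\nu\le\delta\mu/(8\Gamma)$ and $k=\Theta(1/\mu)$. For large $C_1$, the integer $m=\Theta(N\mu)$ is large enough for Proposition 1. Form $m$ groups of $k$ players, and give the remaining players zero nominal cost.

*Step 1: the game.* On $[-1,1]$ let $\phi(t)=1-|t|$ and $\psi(t)=t(1-|t|)$, applied to vectors coordinatewise. Both are $1$-Lipschitz, and $|\psi|\le\min\{\phi,1/4\}$. Let $\theta(s)=\Pi_{[0,1]}(6s^2-4)$, which is $11$-Lipschitz.

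Given $g$, write $x^j$ for the actions of group $j$ and define

$$s_j=\frac{\|\phi(x^j)\|}{\sqrt\kappa},\qquad y_j=\theta(s_j),\qquad a_j=\frac{g_j(y)}2,$$

$$F^j(x)=\nu\Big(x^j+a_j\,\Pi_{\sqrt\kappa\,\mathbb B}\big(\psi(x^j)\big)\Big).$$

One evaluation of $F$ uses one evaluation of $g$.

The map $x\mapsto(a_1,\dots,a_m)$ is $(6\Gamma/\sqrt\kappa)$-Lipschitz, and $a_j\in[0,\frac12]$. Each projected vector has norm at most $\sqrt\kappa$ and is $1$-Lipschitz in $x^j$. Hence $F$ has Lipschitz constant at most

$$\nu\big(1+\tfrac12+6\Gamma\big)\le8\Gamma\nu\le\mu.$$

As a function of $x_i$ alone, the second term of $F_i/\nu$ has Lipschitz constant at most $\frac12+6\Gamma/(4\sqrt\kappa)\le1$. So $F_i$ is nondecreasing and $2\nu$-Lipschitz in $x_i$. The costs $J_i(x)=\int_0^{x_i}F_i(t,x_{-i})\,dt$ therefore satisfy Assumption 1.

*Step 2: the response of a group.* For $a\in[0,\frac12]$ and $v\in\mathbb R$, the map

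$$t\mapsto\Pi_{[-1,1]}\Big(t-\tfrac12\big(t+a\psi(t)-v\big)\Big)\tag{7}$$

is a $\frac34$-contraction of $[-1,1]$. Let $X(a,v)$ be its fixed point. It equals $\operatorname{sign}v$ if $|v|\ge1$, and solves $t+a\psi(t)=v$ otherwise. Since $\psi(t)$ has the sign of $t$, $|X(a,v)|$ is nonincreasing in $a$. Consequently

$$Z_j(a)=\frac1\kappa\sum_{i\in\text{group }j}\phi\big(X(a,b_i/\nu)\big)^2$$

is nondecreasing in $a$.

On $[-1,1]$, the density of $b_i/\nu$ lies between $e^{-\nu^2/2}\kappa/k$ and $\kappa/k$. Moreover,

$$\int_{-1}^1\phi(X(a,v))^2\,dv=\int_{-1}^1\phi(t)^2\big(1+a\psi'(t)\big)\,dt=\frac{2+a}3.$$

It follows that $|\mathbb EZ_j(a)-(2+a)/3|\le\nu^2/2\le\delta/2$ and $\operatorname{Var}Z_j(a)\le2/\kappa$.

Call group $j$ *typical* if $|Z_j(a)-(2+a)/3|\le\delta$ for all $a\in\{0,\delta,2\delta,\dots,\frac12\}$. This grid has at most $1/\delta$ points. By Chebyshev's inequality, a group is atypical with probability at most $8/(\kappa\delta^3)\le\delta$. By Markov's inequality, with probability at least $11/12$ there are at most $12\delta m$ atypical groups.

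For a typical group, monotonicity of $Z_j$ gives

$$\Big|Z_j(a)-\frac{2+a}3\Big|\le2\delta\qquad\text{for all }a\in[0,\tfrac12].\tag{8}$$

*Step 3: decoding an equilibrium.* Let $x$ be any $(\nu/k)$-NE of the perturbed game. Projection onto a ball rescales a vector, so

$$F^j(x)=\nu\big(x^j+\tilde a_j\psi(x^j)\big)$$

for some $\tilde a_j\in[0,a_j]$, with $\tilde a_j=a_j$ if $\|\psi(x^j)\|\le\sqrt\kappa$.

Let player $i$ of group $j$ take one projected gradient step of size $1/(2\nu)$, arriving at $x_i'$. This lowers its cost by at least $\nu|x_i'-x_i|^2$, so $|x_i'-x_i|\le k^{-1/2}$. The point $x_i'$ is also the image of $x_i$ under (7) with $a=\tilde a_j$ and $v=b_i/\nu$. Hence

$$|x_i-X(\tilde a_j,b_i/\nu)|\le4k^{-1/2}.$$

Summing squares over the group gives $|s_j-\sqrt{Z_j(\tilde a_j)}|\le4/\sqrt\kappa\le\delta$.

If the group is typical, then (8) and $(2+\tilde a_j)/3\ge2/3$ imply

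$$\Big|s_j-\sqrt{(2+\tilde a_j)/3}\Big|\le4\delta .$$

In particular $s_j\le\sqrt{5/6}+4\delta<1$. Since $|\psi|\le\phi$, the projection is inactive and $\tilde a_j=a_j$. Now $\theta\big(\sqrt{(2+a_j)/3}\big)=2a_j=g_j(y)$, so $|y_j-g_j(y)|\le44\delta$.

For an atypical group, $|y_j-g_j(y)|\le1$. Thus, with probability at least $11/12$, every $(\nu/k)$-NE yields a point $y$ with

$$\|y-g(y)\|^2\le(44^2\delta^2+12\delta)\,m\le\eta^2m .$$

Finally, $\nu/k=\Theta(\mu^2)$. For small $c_1$, the given algorithm therefore solves the problem of Proposition 1 with probability at least $3/4-1/12=2/3$. It must use $2^{c_0m}\ge e^{c_1N\mu}$ evaluations. ∎

**Remark 2.** For $\mu\le\sigma$, Theorems 2 and 3 and (6) show that the smoothed query complexity on $[-1,1]^N$ is $e^{\Theta(N\mu/\sigma)}$, up to factors polynomial in $N$, $L/\sigma$ and $\log(\sigma/\varepsilon)$. It is polynomial in these parameters exactly when $\mu/\sigma=O(\log N/N)$.

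## VII. Quadratic Hypomonotone Games

For quadratic costs, the logarithmic dependence on $\varepsilon$ lets us identify the active constraints and then solve for the NE exactly.

**Theorem 4.** Let Assumptions 1 and 2 hold, let $F$ be a given affine map, and let $\Omega$ be a polytope described by $m$ inequalities. An exact NE can be computed, almost surely, in an expected number of steps at most $\mathcal W\cdot\operatorname{poly}(n,m,\Lambda)$.

*Proof.* For a face $\Phi$ of $\Omega$, let $\mathrm N_\Phi$ be the normal cone at its relative interior points. Put $C_\Phi=F(\Phi)+\mathrm N_\Phi$. This is a closed convex set, and $b\in C_\Phi$ implies that $\Phi$ contains a NE.

To *test* $\Phi$, solve the square linear system stating that $x$ lies in the affine hull of $\Phi$ and that $b-F(x)$ is orthogonal to this hull. Then check whether $x=\Pi_\Omega(x-F(x)+b)$. If the system is singular, $C_\Phi$ lies in a proper affine subspace and has probability zero. So, almost surely, the test returns a NE whenever $b\in C_\Phi$.

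Run Pivoted Anchor with $\varepsilon=\sigma4^{-m}/n$, and test the smallest face $\Phi$ containing its output. By Theorem 2, $\operatorname{dist}(b,C_\Phi)\le\varepsilon$.

Ball's theorem [22] bounds the standard Gaussian surface area of any convex set in $\mathbb R^n$ by $4n^{1/4}$. Integrating over parallel sets gives, for each fixed closed convex $C$,

$$\mathbb P\big(0<\operatorname{dist}(b,C)\le\varepsilon\big)\le4n^{1/4}\varepsilon/\sigma .$$

There are at most $2^m$ faces, so the test fails with probability at most $4\cdot2^{-m}$. In that event, run the test for all $2^m$ choices of active inequalities. One of them succeeds, since a NE exists. This adds at most four tests in expectation. ∎

Consider now a $d\times d$ bimatrix game with costs $x_1^TAx_2$ and $x_1^TBx_2$ on the simplices. Its *rank* is the rank $r$ of $A+B$. Exact equilibria can be found in polynomial time for $r=1$ [24], and finding one is PPAD-hard for $r\ge3$ [12]. For fixed $r$ there are approximation schemes with polynomial dependence on $1/\varepsilon$ [23].

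**Corollary 1.** Let $A,B\in[-1,1]^{d\times d}$ and $0<\sigma\le1$. Let $s_1\ge\dots\ge s_r>0$ be the nonzero singular values of $A+B$.

(i) Add an independent $\mathcal N(0,\sigma^2)$ cost to each pure strategy. An exact NE is found in an expected number of steps at most

$$\operatorname{poly}(d,1/\sigma)\cdot\min\Big\{\prod_{i=1}^r\Big(1+\frac{s_i}\sigma\Big),\ \exp\Big(\frac{2s_1\sqrt{2\log d}}{\sigma}\Big)\Big\}.$$

(ii) Replace $(A,B)$ by $(A+\Xi,B-\Xi)$, where $\Xi$ has independent $\mathcal N(0,\sigma^2)$ entries. This perturbation preserves the rank. An exact NE is found in an expected number of steps at most

$$\operatorname{poly}(d,1/\sigma)\cdot(1+2d^{3/2}/\sigma)^r.$$

*Proof.* (i) The symmetric part of the Jacobian of $F$ has nonzero eigenvalues $\pm s_i/2$. Take $M$ to be its negative part and use the determinant bound in (1) with $D=2$. Alternatively, take $M=(s_1/2)I$ and use $w(\Omega)\le2\sqrt{2\log d}$.

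(ii) Work in the affine hulls of the simplices, with the origin at the barycenters. Let $P=I-\mathbf 1\mathbf 1^T/d$. In these coordinates, the linear part of the pseudo-gradient depends on $\Xi$ only through $P\Xi P$. The random part of its constant term is

$$\big(P\Xi\mathbf 1/d,\ -P\Xi^T\mathbf 1/d\big).$$

This vector is independent of $P\Xi P$. It is Gaussian with covariance $(\sigma^2/d)I$ on $\mathbf 1^\perp\times\mathbf 1^\perp$.

Conditionally on $P\Xi P$, Assumption 2 thus holds with standard deviation $\sigma/\sqrt d$. The symmetric part of the Jacobian does not depend on $\Xi$. Its negative part $M$ has rank at most $r$ and norm at most $d$, so $\mathcal W\le(1+2d^{3/2}/\sigma)^r$ by (1). Apply Theorem 4 with $L=d+\|P\Xi P\|$, and average over $P\Xi P$. Every fixed moment of $L$ is polynomial in $d$. ∎

## VIII. Conclusion

After a random linear perturbation of the costs, hypomonotonicity alone controls the difficulty of NE seeking. The Wills functional of $2M\Omega/\sigma$ bounds both the expected number of equilibria and, up to polynomial factors, the expected work needed to find one. For scalar actions and $\mu\le\sigma$, the resulting exponent is optimal up to a constant.

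We have not proved a lower bound for every action set and every matrix $M$, nor determined the best constant in the exponent. It also remains open whether the same complexity can be reached by uncoupled dynamics, or under partial information without a coordinated pivot step.

## References

[1] D. Gadjov and L. Pavel, "On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-information," arXiv:2104.11096, 2021.

[2] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[3] J. Diakonikolas, C. Daskalakis, and M. I. Jordan, "Efficient methods for structured nonconvex-nonconcave min-max optimization," *AISTATS*, 2021.

[4] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, "A polynomial-time algorithm for variational inequalities under the Minty condition," arXiv:2504.03432, 2025.

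[5] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, 1989.

[6] A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria," *FOCS*, 2016; arXiv:1606.04550, Secs. 3–4.

[7] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, 2004.

[8] X. Chen, X. Deng, and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *J. ACM*, 2009.

[9] S. Boodaghians, J. Brakensiek, S. B. Hopkins, and A. Rubinstein, "Smoothed complexity of 2-player Nash equilibria," *FOCS*, 2020.

[10] I. Anagnostides and T. Sandholm, "Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis," arXiv:2410.21636, 2024.

[11] I. Attias, Y. Dagan, C. Daskalakis, R. Yao, and M. Zampetakis, "Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method," arXiv:2501.10884, 2025.

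[12] R. Mehta, "Constant rank bimatrix games are PPAD-hard," *STOC*, 2014.

[13] H. Scarf, "The approximation of fixed points of a continuous mapping," *SIAM J. Appl. Math.*, 1967.

[14] B. C. Eaves and R. Saigal, "Homotopies for computation of fixed points on unbounded regions," *Math. Programming*, 1972.

[15] M. J. Todd, *The Computation of Fixed Points and Applications*. Springer, 1976.

[16] J. Renegar, "Rudiments of an average case complexity theory for piecewise-linear path following algorithms," *Math. Programming*, 1988.

[17] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, 1962.

[18] P. McMullen, "Inequalities between intrinsic volumes," *Monatsh. Math.*, 1991.

[19] R. A. Vitale, "The Wills functional and Gaussian processes," *Ann. Probab.*, 1996.

[20] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

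[21] A. Ganor, Karthik C. S., and D. Pálvölgyi, "On communication complexity of fixed point computation," arXiv:1909.10958, 2019.

[22] K. Ball, "The reverse isoperimetric problem for Gaussian measure," *Discrete Comput. Geom.*, 1993.

[23] R. Kannan and T. Theobald, "Games of fixed rank: A hierarchy of bimatrix games," *Economic Theory*, 2010.

[24] B. Adsul, J. Garg, R. Mehta, and M. Sohoni, "Rank-1 bimatrix games: A homeomorphism and a polynomial time algorithm," *STOC*, 2011.
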